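# Optimal orders of penalty schemes for impulse control with arbitrary discount and expanding impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the penalty scheme for weakly coupled systems of degenerate Hamilton–Jacobi–Bellman quasi-variational inequalities (HJBQVIs) with bounded Lipschitz coefficients and impulse costs bounded away from zero. The discount may be any positive number, and the intervention operator may multiply Lipschitz constants by any fixed factor $L\ge1$. For an explicit exponent $\gamma>0$, the error with penalty parameter $\rho$ is $O(\rho^{-\min(\gamma,s)/2})$. Here $s=1$ in general, and $s=2$ under second-order conditions on the coefficients and the intervention operator. One factor $\log\rho$ must be added if $L=1$ and $\gamma=s$. Examples in $\mathbb R^3$ show, for all values of the parameters, that the order cannot be raised and the logarithm cannot be removed. For uniformly elliptic systems whose intervention operator also preserves semiconcavity, we obtain first order with Lipschitz coefficients and any discount.

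## 1. Introduction

We consider the system of HJBQVIs

$$\max\{H_i[u],\ u_i-\mathcal M_iu_i\}=0\quad\text{in }\mathbb R^d,\qquad i\in\mathcal I=\{1,\dots,M\},\tag{1.1}$$

and its penalty approximation

$$H_i[u^\rho]+\rho\,(u_i^\rho-\mathcal M_iu_i^\rho)^+=0\quad\text{in }\mathbb R^d,\qquad i\in\mathcal I.\tag{1.2}$$

The $H_i$ are weakly coupled, possibly degenerate, Bellman operators, and

$$\mathcal M_ig(x)=\min_{z\in Z_i(x)}\{g(\Gamma_i(x,z))+K_i(x,z)\}.$$

Problem (1.1) describes a regime-switching diffusion which can be steered continuously and can also be moved from $x$ to $\Gamma_i(x,z)$ at the price $K_i(x,z)\ge\kappa_0>0$. Penalization corresponds to allowing such moves only at the arrival times of a Poisson process of intensity $\rho$ (cf. [16]).

Convergence of penalty schemes for HJBQVIs is studied in [1]. Error bounds are known for a fixed obstacle [13], for finite-dimensional systems [17], and for a randomized one-dimensional problem [5]. For (1.1), the best published bounds we know are those of Reisinger and Zhang [18, Theorem 4.10]. They combine iterated optimal stopping, as in [3], with regularity estimates for the iterates, and obtain

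$$u^\rho-u\le C(\log\rho)^2\rho^{-1/2}\qquad\text{and}\qquad u^\rho-u\le C(\log\rho)^2\rho^{-1}$$

for Lipschitz and for semiconcave data, respectively. Both bounds require that the discount dominate the Lipschitz constants of the dynamics, and that impulses be nonexpansive in the sense that $[\mathcal M_ig]_1\le[g]_1+C$.

We remove both restrictions and find the order that holds without them. Assume that the coefficients are bounded and Lipschitz, and that $[\mathcal M_ig]_1\le L[g]_1+C$ for some $L\ge1$. Define $\gamma$ by

$$\frac1\gamma=\frac1q+\frac{\log L}{\log\big(R/(R-\kappa_0)\big)}.\tag{1.3}$$

Here $q>0$ is the order of a moment of the flow whose growth is offset by the discount, and $R>\kappa_0$ bounds the oscillation of the running cost divided by the discount; see (2.1) and (2.2). Such numbers always exist. Let $s=1$, or let $s=2$ if the second-order conditions (A.4) and (A.5) below hold. Theorem 4.2 states that, for $\rho\ge2$,

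$$0\le u^\rho-u\le C\begin{cases}\rho^{-s/2}\log\rho,&\text{if }L=1\text{ and }q=s,\\ \rho^{-\min(\gamma,s)/2},&\text{otherwise.}\end{cases}\tag{1.4}$$

The setting of [18] is the case $L=1$, $q>s$. Theorem 4.4 shows that, for every choice of the parameters, (1.4) gives the best order valid for the whole class, and that the logarithm is needed. In particular, the familiar orders $1/2$ and $1$ can fail even for smooth data, and with expanding impulses the order depends on the size of the fixed cost.

The loss of order requires degeneracy. For uniformly elliptic systems satisfying (A.4), Theorem 5.1 gives first order for all values of the parameters, with coefficients that are only Lipschitz.

The main difficulty is that each impulse may stretch the distance between two trajectories by the factor $L$, and there is no deterministic bound on the number of impulses. We compensate for this with the solution itself. Once $u$ is normalized to take values in $[0,R]$, an optimal impulse multiplies its value by at most $1-\kappa_0/R$. By (1.3), the quantity $u(y)^{1-\gamma/q}|x-y|^\gamma$ therefore does not increase at an impulse, while its growth between impulses is offset by the discount. We use corrected versions of this quantity as test functions.

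Several tools are borrowed. Geometric decay caused by a fixed cost goes back to Hanouzet and Joly [9], and scaling against a strict subsolution is used in [11]. Semiconcavity proofs by multiplication of variables come from [10], and we treat contact points separately as in [18]. We smooth the obstacle as in [13], using an envelope of Lasry–Lions type [15]. The dependence of Hölder exponents on the discount is classical in the absence of impulses [2], and continuity of value functions of deterministic hybrid systems is studied in [7].

Section 2 contains the assumptions. Section 3 establishes the regularity of $u$. Section 4 proves the error estimates and their optimality, and Section 5 treats uniformly elliptic systems. Three technical lemmas are proved in Appendix A.

## 2. HJBQVIs with positive costs

We write $|g|_0$ for the supremum norm and $[g]_1$ for the Lipschitz constant. The semiconcavity constant $[g]_{2,+}$ is the least $C\ge0$ such that $g-\frac C2|x|^2$ is concave. Matrices carry the Frobenius norm. With $a_i^\alpha=\frac12\sigma_i^\alpha(\sigma_i^\alpha)^T$, set

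$$\mathcal G_i^\alpha\varphi=\operatorname{tr}[a_i^\alpha D^2\varphi]+b_i^\alpha\cdot D\varphi,\qquad \mathcal C_i^\alpha(x)v=c_i^\alpha(x)v_i-\sum_{j\ne i}d_{ij}^\alpha(x)v_j,$$

$$H_i[u]=\sup_{\alpha\in\mathcal A_i}\{-\mathcal G_i^\alpha u_i+\mathcal C_i^\alpha u-\ell_i^\alpha\}.$$

We drop the indices $i,\alpha$ when no confusion can arise. The following three conditions are in force throughout.

**(A.1)** The sets $\mathcal A_i$ are nonempty and compact. The coefficients $\sigma,b,c,d_{ij},\ell$ are continuous in $(\alpha,x)$, and bounded and Lipschitz in $x$ uniformly in $\alpha$. Moreover, $d_{ij}^\alpha\ge0$ and $\lambda_i^\alpha:=c_i^\alpha-\sum_{j\ne i}d_{ij}^\alpha\ge\lambda_0>0$.

**(A.2)** The sets $Z_i(x)$ are nonempty compact subsets of a metric space and depend continuously on $x$ in the Hausdorff metric. The maps $\Gamma_i,K_i$ are continuous, and $K_i\ge\kappa_0>0$.

**(A.3)** There are $L\ge1$ and $C_0$ such that $[\mathcal M_ig]_1\le L[g]_1+C_0$ for all bounded Lipschitz $g$.

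The next two conditions are used only where stated.

**(A.4)** For all bounded semiconcave $g$, we have $[\mathcal M_ig]_{2,+}\le L^2[g]_{2,+}+C_0(1+[g]_1)$.

**(A.5)** The coefficients $\sigma,b,c,d_{ij}$ have Lipschitz derivatives in $x$, and $\ell$ is semiconcave, uniformly in $\alpha$.

**Example 2.1.** Suppose that $Z_i$ does not depend on $x$. Then (A.3) holds if $\Gamma_i(\cdot,z)$ is $L$-Lipschitz and $K_i(\cdot,z)$ is Lipschitz, uniformly in $z$. Condition (A.4) holds if, in addition, $D_x\Gamma_i$ is Lipschitz and $K_i$ is semiconcave, uniformly in $z$. Indeed, both bounds hold for each fixed $z$ and are preserved by taking a minimum.

Fix $q>0$ such that, for all $i,\alpha,x,y$,

$$2(x-y)\cdot(b(x)-b(y))+\max(1,q-1)|\sigma(x)-\sigma(y)|^2\le\frac{2\lambda_0}{q}|x-y|^2.\tag{2.1}$$

Every small $q$ qualifies by (A.1), so this is no restriction. Fix also $R>\kappa_0$ with

$$R\ge\sup_{i,\alpha,x}\frac{\ell_i^\alpha(x)}{\lambda_i^\alpha(x)}-\inf_{i,\alpha,x}\frac{\ell_i^\alpha(x)}{\lambda_i^\alpha(x)}.\tag{2.2}$$

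With $\gamma$ as in (1.3) and $s\in\{1,2\}$, put

$$\omega_s(r)=\begin{cases}r^s\big(1+\log^+(1/r)\big),&\text{if }L=1\text{ and }q=s,\\ r^{\min(\gamma,s)},&\text{otherwise.}\end{cases}$$

The function $\omega_s$ is nondecreasing, $\omega_s(r)/r^s$ is nonincreasing, and $\omega_s(r)\ge r^s$ on $[0,1]$.

Solutions are understood in the viscosity sense of [18, Definition 2.2], in which the coupling and intervention terms are evaluated on the solution itself. We use the following result [18, Propositions 2.1 and 3.1, Theorem 3.2].

**Proposition 2.1.** *Under (A.1) and (A.2), bounded subsolutions lie below bounded supersolutions, both for (1.1) and for (1.2) with any $\rho\ge0$. These equations have unique bounded continuous solutions $u$ and $u^\rho$, and $u\le u^\rho$.*

Replacing $\ell_i^\alpha$ by $\ell_i^\alpha-m\lambda_i^\alpha$ subtracts the constant $m$ from $u$ and $u^\rho$, and preserves all assumptions. We may therefore assume that $0\le\ell_i^\alpha\le R\lambda_i^\alpha$. Comparison with constants then gives

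$$0\le u\le u^\rho\le R.$$

We have $u_i\le\mathcal M_iu_i$ everywhere, and call $y$ a *contact point* of $u_i$ if equality holds at $y$. Constants $C$ depend on the data and on $q,L,R$, but never on $\rho$.

A *configuration* consists of positive numbers $\pi_1,\dots,\pi_n$ with sum one and points $\mathbf x=(x_1,\dots,x_n,y)$ of $\mathbb R^d$. We call $y$ its base point and write

$$\Delta_\pi g=\sum_m\pi_mg(x_m)-g(y),\qquad r^2=\sum_m\pi_m|x_m-y|^2,\qquad Q=\sum_m\pi_m(x_m-y).$$

The configuration is *centred* if $Q=0$. In that case $\Delta_\pi g\le\frac12[g]_{2,+}r^2$. For $\Lambda\ge0$, define

$$\mathcal S_\Lambda v(y)=v(y)+\sup\{\Delta_\pi v-\Lambda r^2\},$$

where the supremum is over all centred configurations with base point $y$.

**Lemma 2.2.** *Let $0\le v\le R$ and $g=\mathcal S_\Lambda v$. Then $v\le g\le R$, $[g]_{2,+}\le2\Lambda$ and $[g]_1\le R+\Lambda$. If $v$ is Hölder continuous with exponent $\beta\in(0,1]$ and constant $C_\beta$, then $[g]_1\le(C_\beta+1)(1+\Lambda)^{1-\beta}$.*

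## 3. Regularity of value functions

### 3.1. Weights and test functions

A *weight with parameters* $\mu\in(0,1)$ and $\varsigma\ge0$ is a function $U=u+h$, where the $h_i\in C^2(\mathbb R^d)$ have bounded derivatives and, for some $\delta>0$ and all $i,\alpha$,

$$\delta\le h_i\le1,\qquad \ell+\mathcal Ch-\mathcal Gh_i+\varsigma\sum_{j\ne i}d_{ij}\big((U_j-U_i)^+\big)^2\ge\lambda_0\delta,\tag{3.1}$$

$$U_i(y')\le\mu\,U_i(y)\quad\text{whenever }u_i(y')\le u_i(y)-\kappa_0.\tag{3.2}$$

For example, $U=1+u$ is a weight with $\mu=1-\kappa_0/(R+1)$ and any $\varsigma\ge0$. To reach the exponent $\gamma$ itself we need a better one.

**Lemma 3.1.** *If $u$ is uniformly continuous, then for every $\varsigma>0$ there is a weight with $\mu<1-\kappa_0/R$.*

Given $0<k\le s$, we combine a weight with a function $W(V,S)$, $V>0$, $S\ge0$, in one of two ways.

- **(P)** Let $0<\nu<q$ and $\nu\le k$. Take a weight with $\varsigma=\nu/(2q(R+1))$ and $\mu^{1-\nu/q}L^\nu<1$, and set $W(V,S)=V^{1-\nu/q}S^{\nu/q}$.
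- **(C)** Let $L=1$ and $q\le k$. Take $U=1+u$ and $\varsigma=0$, and set $W(V,S)=\int_0^1\min(S,zV)\,z^{k/q-2}\,dz$.

In both cases $W$ is concave, nondecreasing and homogeneous of degree one, and $W(V,0)=0$. Also, $t\mapsto W(V,t^{q/s})$ is concave. In case (C), we have $W\le CS$ if $q<k$, and $W=S(1+\log(V/S))$ for $S\le V$ if $q=k$.

**Lemma 3.2.** *Assume (P) or (C). Let $V\in[\delta,R+1]$, $0<r<1$ and $S=r^q$, and put $\theta=\partial_VW(V,S)$, $B=\partial_SW(V,S)$. Then $W(V',S')\le\theta V'+BS'$ for all $(V',S')$, with equality at $(V,S)$. Moreover,*

$$W(V',S)\le\theta V'+BS-\theta\varsigma\big((V'-V)^+\big)^2\qquad(0<V'\le R+1),\tag{3.3}$$

*and there is $c_0>0$, independent of $V$ and $r$, such that*

$$\theta\ge c_0r^k,\qquad W(V,S)-W(\mu V,L^qS)\ge c_0r^k.\tag{3.4}$$

*Proof.* The first assertion follows from concavity and homogeneity. It gives (3.3) if $\varsigma=0$ or $V'\le V$. In case (P) with $V'>V$, we have

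$$W(V',S)-W(V,S)=\theta\int_V^{V'}(V/t)^{\nu/q}\,dt.$$

Since $(V/t)^{\nu/q}\le1-\frac\nu q\frac{t-V}{R+1}$, (3.3) follows.

In case (P), the two quantities in (3.4) equal $(1-\nu/q)V^{-\nu/q}r^\nu$ and $(1-\mu^{1-\nu/q}L^\nu)V^{1-\nu/q}r^\nu$, and $r^\nu\ge r^k$. In case (C), $\theta=\frac qk(S/V)^{k/q}$, and the second quantity is at least $(1-\mu)V\theta$ by the first assertion. ∎

For fixed $i,\alpha$, let $\Sigma$ and $\mathbf b$ be obtained by stacking the values of $\sigma$ and $b$ at $x_1,\dots,x_n,y$. Set

$$\mathbf G\varphi=\tfrac12\operatorname{tr}[\Sigma^TD^2\varphi\,\Sigma]+\mathbf b\cdot D\varphi.$$

This is the generator of $n+1$ copies of the diffusion driven by the same noise.

**Lemma 3.3.** *Where $r>0$, we have $\mathbf Gr^q\le\lambda_0r^q$. If (A.5) holds and $0<\beta\le1$, then $J=(r^4+|Q|^2)^{\beta/2}$ satisfies*

$$\mathbf GJ\le\frac\beta q\lambda_0J+Cr^{2\beta},$$

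*with $C$ independent of the configuration.*

### 3.2. Hölder continuity and semiconcavity

**Proposition 3.4.** *(i) Let $s=k=1$ and assume (P) or (C). Then there is $N$ such that*

$$u_i(x)-u_i(y)\le NW(R+1,|x-y|^q)\qquad\text{for all }i,x,y.$$

*(ii) Assume (A.4) and (A.5). Suppose that $u$ is Hölder continuous with exponent $\beta\in(0,1]$, $\beta<q$, and constant $C_\beta$. Let $s=2$, $k=2\beta$, and assume (P) or (C). Then there are $A,N$ such that*

$$\Delta_\pi u_i\le Ar^{2\beta}+NW(R+1,r^q)$$

*for all $i$ and all centred configurations.*

*Proof.* We prove both parts together. In (i), we admit only configurations with $n=1$, and put $A=0$, $\beta=1$. In (ii), we admit all configurations, centred or not. The constants $C$ below do not depend on the configuration or on the parameters $N,\eta$.

*Step 1: choice of $A$.* Put

$$\mathcal E=\Delta_\pi\ell-\sum_m\pi_m\big(\mathcal C(x_m)-\mathcal C(y)\big)u(x_m),$$

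and let $0<r<1$. In (i), $\mathcal E\le Cr$.

In (ii), we have $\Delta_\pi\ell\le C(|Q|+r^2)$. For $f=c$ or $f=d_{ij}$, and each component $v$ of $u$,

$$\sum_m\pi_m(f(x_m)-f(y))v(x_m)=v(y)\Delta_\pi f+O(r^{1+\beta})=O(|Q|+r^{1+\beta}).$$

Since $|Q|\le r<1$, it follows that $\mathcal E\le C_1J$. Fix $A\ge C_\beta$ with $A\lambda_0(1-\beta/q)\ge C_1$. By Lemma 3.3, in both (i) and (ii),

$$\mathcal E+A(\mathbf GJ-\lambda_0J)\le Cr^k\qquad(0<r<1).\tag{3.5}$$

*Step 2: a maximum point.* Let $N\ge1+A$ satisfy $NW(\delta,1)\ge R$. Define

$$E=\sup\frac{\Delta_\pi u_i-AJ-NW(U_i(y),r^q)}{1+u_i(y)},$$

where the supremum is over $i$ and all admitted configurations. It suffices to prove that $E\le0$ when $N$ is large.

Suppose that $E>0$. Then

$$\Phi_i=\Delta_\pi u_i-AJ-NW(U_i(y),r^q)-E(1+u_i(y))$$

has supremum zero. Moreover, $\Phi_i\le-E$ if $r=0$ or $r\ge1$.

Given $\eta\in(0,E)$, choose $i$ and a configuration, with base point $y^0$, at which $\Phi_i>-\eta$. Keep $i,n,\pi$ fixed and put $\chi(y)=(1+|y-y^0|^2)^{1/2}-1$. The set $\{\Phi_i-\eta\chi\ge-\eta\}$ is nonempty and compact, so $\Phi_i-\eta\chi$ attains its maximum. From now on $\mathbf x$ is a maximum point. There,

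$$0<r<1,\qquad\Phi_i\ge-\eta,\qquad\Phi_j\le0\quad\text{for all }j.\tag{3.6}$$

Let $S,\theta,B$ be as in Lemma 3.2, with $V=U_i(y)$.

*Step 3: $y$ is not a contact point.* By Lemma 3.2, $\mathbf x$ also maximizes

$$\sum_m\pi_mu_i(x_m)-(1+E+N\theta)u_i(y)-\varphi,\qquad\varphi=AJ+NBr^q+N\theta h_i(y)+\eta\chi(y),$$

where $\theta$ and $B$ are now constants. The function $\varphi$ is $C^2$ near $\mathbf x$.

For each $\varepsilon>0$, the theorem on sums [6, Theorem 3.2] provides elements of the closed superjets of the $n+1$ summands. Their gradients are the blocks of $D\varphi$, and their matrices form a block diagonal matrix bounded above by $D^2\varphi+\varepsilon(D^2\varphi)^2$.

Since $u_i(y)<\mathcal M_iu_i(y)$, the supersolution inequality at $y$ holds for some control $\alpha$. We use the subsolution inequalities at the $x_m$ with the same control, and add. Letting $\varepsilon\to0$ along a subsequence on which the controls converge, we obtain, for some $\alpha$,

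$$\mathcal C(\Delta_\pi u)-\mathcal E-(E+N\theta)(\mathcal Cu-\ell)\le\mathbf G\varphi\le A\mathbf GJ+\lambda_0NBS+N\theta\,\mathcal Gh_i+C\eta.\tag{3.7}$$

Here the coefficients and the functions $u,h$ are evaluated at $y$.

On the other hand, (3.6) and (3.3) bound $\Delta_\pi u_i$ from below and each $\Delta_\pi u_j$ from above. Since $d_{ij}\ge0$ and $\lambda_i^\alpha\ge\lambda_0$, they give

$$\mathcal C(\Delta_\pi u)\ge\lambda_0(AJ+NBS+E)+(E+N\theta)\mathcal Cu+N\theta\Big[\mathcal Ch+\varsigma\sum_{j\ne i}d_{ij}\big((U_j-U_i)^+\big)^2\Big]-C\eta.$$

Insert this into (3.7), and use $\ell\ge0$, (3.1), (3.4) and (3.5). The result is

$$\lambda_0E+\lambda_0\delta c_0Nr^k\le Cr^k+C\eta.\tag{3.8}$$

*Step 4: $y$ is a contact point.* Choose $z\in Z_i(y)$ and $y'=\Gamma_i(y,z)$ with $u_i(y)=u_i(y')+K_i(y,z)$. The function

$$\Theta(t)=E(1+u_i(y'))+At^\beta+NW(U_i(y'),t^{q/s})$$

is concave and nondecreasing. Let $\Theta_0+\Lambda t$ be a supporting line at $t=(Lr)^s$. We claim that

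$$\Delta_\pi u_i\le A|Q|^\beta+\Theta((Lr)^s)+CN^{1-\beta}r^k.\tag{3.9}$$

In (i), the inequality $\Phi_i\le0$ at base point $y'$ shows that

$$u_i\le g:=\min\{R,\ u_i(y')+\Theta_0+\Lambda|\cdot-y'|\}.$$

Using the impulse $z$, we get $\mathcal M_ig(y)\le u_i(y)+\Theta_0$. By (A.3),

$$u_i(x_1)\le\mathcal M_ig(x_1)\le u_i(y)+\Theta_0+(L\Lambda+C_0)r,$$

which is (3.9).

In (ii), put $g=\mathcal S_\Lambda u_i\ge u_i$. The inequality $\Phi_i\le0$ for centred configurations with base point $y'$ gives $g(y')\le u_i(y')+\Theta_0$. Hence again $\mathcal M_ig(y)\le u_i(y)+\Theta_0$.

Concavity gives $\Lambda\le(\Theta((Lr)^2)-\Theta(0))/(Lr)^2\le CN/r^2$. By Lemma 2.2 and (A.4),

$$\tfrac12[\mathcal M_ig]_{2,+}\,r^2\le\Lambda L^2r^2+CN^{1-\beta}r^{2\beta}.$$

The points $x_m-Q$ form a centred configuration with base point $y$ and mean square distance at most $r^2$. Therefore

$$\sum_m\pi_mu_i(x_m)\le C_\beta|Q|^\beta+\sum_m\pi_m\mathcal M_ig(x_m-Q)\le A|Q|^\beta+\mathcal M_ig(y)+\tfrac12[\mathcal M_ig]_{2,+}\,r^2.$$

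This proves (3.9).

Now $u_i(y')\le u_i(y)-\kappa_0$, so $U_i(y')\le\mu U_i(y)$ by (3.2). Combining (3.9), (3.4) and $J\ge|Q|^\beta$, we find

$$-\eta\le\Phi_i\le-\kappa_0E+\big(AL^{2\beta}+CN^{1-\beta}-c_0N\big)r^k.\tag{3.10}$$

*Step 5: conclusion.* Fix $N$ so large that $\lambda_0\delta c_0N\ge C$ in (3.8) and the bracket in (3.10) is nonpositive. This choice does not depend on $\eta$. In either case we get $E\le C\eta$, which is a contradiction for small $\eta$. ∎

**Theorem 3.5.** *Under (A.1)–(A.3), we have $|u_i(x)-u_i(y)|\le C\omega_1(|x-y|)$. If (A.4) and (A.5) also hold, then $\Delta_\pi u_i\le C\omega_2(r)$ for all centred configurations.*

*Proof.* For small $\nu$, (P) holds with $k=1$ and $U=1+u$. By Proposition 3.4(i), $u$ is uniformly continuous, so Lemma 3.1 applies.

Suppose that $L>1$ or $q>s$. Then $\nu=\min(\gamma,s)<q$. With $\mu_0=1-\kappa_0/R$, (1.3) gives

$$\log\big(\mu_0^{1-\nu/q}L^\nu\big)=\nu\Big(\frac1\gamma-\frac1\nu\Big)\log\frac1{\mu_0}\le0.$$

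Since Lemma 3.1 provides $\mu<\mu_0$, (P) holds for this $\nu$ and $k=s$. If instead $L=1$ and $q\le s$, then (C) holds with $k=s$. In both cases $W(R+1,r^q)\le C\omega_s(r)$ for $r\le1$. As $u$ is bounded, the first assertion follows from Proposition 3.4(i).

For the second assertion there are three cases.

- If $\gamma<1$, it follows from the first assertion and Jensen's inequality.
- If $\gamma\ge1$ and $q>1$, then $u$ is Lipschitz, and Proposition 3.4(ii) applies with $\beta=1$.
- Otherwise $L=q=1$, and $u$ is Hölder continuous with exponent $\beta=3/4$. Proposition 3.4(ii), with (C) and $k=3/2$, gives $\Delta_\pi u_i\le Cr=C\omega_2(r)$ for $r\le1$. ∎

## 4. Error estimates for penalty approximations

Write $e(\rho)=\max_i|u_i^\rho-u_i|_0$.

### 4.1. Convergence rates of value functions

The next lemma builds a supersolution of (1.2) from any smoothing of the obstacle.

**Lemma 4.1.** *Let $\rho,\eta>0$. Suppose that for each $i$ there is $\psi_i$ with*

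$$|\psi_i-\mathcal M_iu_i|_0\le\eta,\qquad1+[\psi_i]_1+[\psi_i]_{2,+}\le\rho\eta.$$

*Then $e(\rho)\le C\eta$, with $C$ independent of $\rho,\eta,\psi$.*

*Proof.* Let $\theta=C_2\eta$, with $C_2\ge1$ to be chosen. Since $e(\rho)\le R$, we may assume that $\theta\le1$. Set

$$v_i=(1+\theta)\min\{u_i+2\eta,\ \psi_i\}.$$

These functions are continuous, and $-2\le v_i\le2(R+2)$. Let a test function $\varphi$ touch $v_i$ from below at $x$.

If $u_i(x)+2\eta\le\psi_i(x)$, then $x$ is not a contact point, and $\varphi$ touches $(1+\theta)(u_i+2\eta)$ from below. Hence, for some $\alpha$,

$$-\mathcal G\varphi+(1+\theta)(\mathcal Cu-\ell)\ge0\quad\text{at }x.$$

We have $v_j(x)\le(1+\theta)(u_j(x)+2\eta)$, with equality for $j=i$. Thus $\mathcal Cv\ge(1+\theta)\mathcal Cu$ at $x$, and $-\mathcal G\varphi+\mathcal Cv-\ell\ge\theta\ell\ge0$.

Otherwise $\varphi$ touches $(1+\theta)\psi_i$ from below. Then $|D\varphi|\le2[\psi_i]_1$ and $D^2\varphi\le2[\psi_i]_{2,+}I$ at $x$, so

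$$-\mathcal G\varphi+\mathcal Cv-\ell\ge-C_3\rho\eta,$$

with $C_3$ independent of $C_2$. Since $K_i\ge\kappa_0$,

$$\mathcal M_iv_i\le(1+\theta)(\mathcal M_iu_i+2\eta)-\theta\kappa_0.$$

Therefore $(v_i-\mathcal M_iv_i)(x)\ge\theta\kappa_0-6\eta$.

If $C_2\kappa_0\ge C_3+6$, then $v$ is a supersolution of (1.2). Proposition 2.1 yields $u^\rho\le v\le u+\theta R+4\eta$. ∎

We can now prove the main result.

**Theorem 4.2.** *Assume (A.1)–(A.3), and let $q,R$ satisfy (2.1), (2.2) and $R>\kappa_0$. Let $s=1$, or let $s=2$ and assume also (A.4) and (A.5). Then*

$$0\le u_i^\rho(x)-u_i(x)\le C\,\omega_s(\rho^{-1/2}),\qquad x\in\mathbb R^d,\ i\in\mathcal I,\ \rho\ge1.$$

*In particular, (1.4) holds.*

*Proof.* Put $\varepsilon=\rho^{-1/2}$ and $\omega=\omega_s(\varepsilon)\ge\varepsilon^s$. We apply Lemma 4.1 with $\eta=C\omega$, using that $\mathcal M_i$ is nonexpansive in the supremum norm.

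For $s=1$, let $\zeta_\varepsilon$ be a standard mollifier and $g=u_i*\zeta_\varepsilon$. Theorem 3.5 gives $|g-u_i|_0\le C\omega$ and $[g]_1\le C\omega/\varepsilon$. By (A.3), $[\mathcal M_ig]_1\le C\omega/\varepsilon$. Hence $\psi_i=(\mathcal M_ig)*\zeta_\varepsilon$ satisfies

$$|\psi_i-\mathcal M_iu_i|_0\le C\omega,\qquad1+[\psi_i]_1+[\psi_i]_{2,+}\le C\rho\omega.\tag{4.1}$$

For $s=2$, Theorem 3.5 gives $\Delta_\pi u_i\le C_4\omega_2(r)\le C_4\omega(1+\rho r^2)$ for centred configurations. Take $\Lambda=C_4\rho\omega$ and $g=\mathcal S_\Lambda u_i$. Then $0\le g-u_i\le C_4\omega$. By Lemma 2.2, (A.3) and (A.4), the function $\psi_i=\mathcal M_ig$ satisfies (4.1). ∎

**Remark 4.1.** The hypotheses of [18, Theorem 4.10] give $L=1$. Its condition $\lambda_0>\sup_{i,\alpha}([\sigma]_1^2+[b]_1)$ allows $q>1$. Its second assertion assumes an unspecified large $\lambda_0$; here $\lambda_0>\sup_{i,\alpha}([\sigma]_1^2+2[b]_1)$ suffices, since it allows $q>2$. Thus Theorem 4.2 contains both assertions, without the logarithms.

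**Remark 4.2.** If $\sigma\equiv0$, the term $[\psi_i]_{2,+}$ is not needed in Lemma 4.1. Taking $\psi_i=\mathcal M_i(u_i*\zeta_{1/\rho})$ then gives $e(\rho)\le C\omega_1(1/\rho)$ under (A.1)–(A.3).

### 4.2. Optimality of the rates

Since $\mathcal M_iu_i^\rho\ge\mathcal M_iu_i\ge u_i$, the penalty term in (1.2) is at most $\rho e(\rho)$. Therefore

$$H_i[u^\rho]+\rho e(\rho)\ge0\tag{4.2}$$

in the viscosity sense. Let $u^0$ solve (1.2) with $\rho=0$. The following bound shows that first order is never exceeded when impulses are of any use.

**Proposition 4.3.** *We have $e(\rho)\ge\dfrac{\lambda_0}{\lambda_0+\rho}\max_i|u_i^0-u_i|_0$.*

*Proof.* By (4.2) and comparison, $u\le u^0\le u^\rho+\rho e(\rho)/\lambda_0\le u+(1+\rho/\lambda_0)e(\rho)$. ∎

**Theorem 4.4.** *Let $\lambda_0,q>0$, $L\ge1$, $0<\kappa_0<R$ and $s\in\{1,2\}$ be given. In each case below there is a scalar problem in $\mathbb R^3$ which satisfies the hypotheses of Theorem 4.2 with these parameters, and for which the stated bound holds with some $c>0$ and all large $\rho$.*

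1. *If $L=1$ or $\gamma\ge s$, then $e(\rho)\ge c\,\omega_s(\rho^{-1/2})$.*
2. *If $L>1$, $\gamma<s$, and $\nu>\gamma$ is prescribed, then $e(\rho)\ge c\,\rho^{-\nu/2}$.*

*The problem has no continuous control and a single linear impulse of constant cost. For $s=2$ its data are smooth.*

*Proof.* Multiplying $H$ by a constant, and $(\ell,K)$ by another, we may assume that $\lambda_0=R=1$. Put $T_0=-\log(1-\kappa_0)$, so that $1/\gamma=1/q+(\log L)/T_0$. We distinguish four cases.

- **(a)** $\gamma<s$. Take $\nu=q$ if $L=1$. If $L>1$, decrease $\nu$ so that $\gamma<\nu<\min(q,s)$. Put $\omega(r)=r^\nu$ and $p=1/\nu-1/q$.
- **(b)** $L=1$ and $q=s$. Put $\omega(r)=r^s\log(1/r)$ and $p=0$.
- **(c)** $\gamma\ge s=1$, and (b) fails. Put $\omega(r)=r$ and $p=0$.
- **(d)** $\gamma\ge s=2$, and (b) fails. Put $p=0$.

In every case we can fix $\delta>0$ with $p(T_0+4\delta)\le\log L$. Set $T=T_0+2\delta$.

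*Step 1: the problem.* Write points of $\mathbb R^3$ as $(t,x)\in\mathbb R\times\mathbb R^2$, and define

$$H[u]=\mathcal Du-\ell,\qquad\mathcal D=1-\partial_t-\tfrac1q\,\xi(x)\cdot D_x-\tfrac12\sigma_0(t)^2\Delta_x,\qquad\mathcal Mg(t,x)=\kappa_0+g(0,Lx).$$

Here $\xi(x)=\chi(|x|)x$, where $\chi\ge0$ is smooth, nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The smooth function $\sigma_0$ has values in $[0,1]$, vanishes for $t\le T+\delta$, and equals $1$ for large $t$. We require $\max(1,q-1)|\sigma_0'|^2\le1/q$. Since $D\xi$ is symmetric and $D\xi\le I$, (2.1) holds. Conditions (A.2)–(A.4) are immediate.

Choose a smooth $j$ with $0\le j'\le1$, $j(t)=t$ for $t\le T_0+\delta$, and $j=j_\infty$ constant for $t\ge T$. Put

$$v(t)=\frac{\kappa_0e^{j(t)}}{e^{j_\infty}-1},\qquad v_*=v(T).$$

Then $0\le v'\le v\le v_*=v(0)+\kappa_0$. Also $v_*<1$, because $j_\infty>T_0$.

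Let $n_0\ge0$ be smooth, equal to $0$ for $t\le T$ and to $1$ for $t\ge T+\delta$. Set

$$\ell=v-v'+(1-v_*)\vartheta,\qquad\vartheta=\frac{|x|^s+n_0(t)}{1+|x|^s+n_0(t)}.$$

Then $0\le\ell\le1$ and (A.1) holds. For $s=2$, (A.5) holds as well.

*Step 2: the solution on the axis $x=0$.* The function $v$ is a subsolution of (1.1), so $u\ge v$.

For $t<T$, the function $D(t)=u(t,0)-v(t)$ satisfies $D-D'\le0$ in the viscosity sense. To see this, add $|x|^2/\varepsilon$ to a test function that touches $u(\cdot,0)$ strictly from above. The diffusion vanishes for $t<T$, and the extra drift term at the maximum point is $O(|x_\varepsilon|^2/\varepsilon)$, which tends to zero.

It follows that $e^{-t}D(t)$ is nondecreasing on $[0,T]$. The constraint $u\le\mathcal Mu$ gives $D(T)\le D(0)$. Thus $D(0)\le e^{-T}D(0)$, and $D(0)\le0$. Using the constraint again, we obtain

$$u(t,0)=v_*\qquad(t\ge T).\tag{4.3}$$

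For $t>T+\delta$, the constant $v_*$ touches $u$ from below at $(t,0)$, and $v_*<\ell(t,0)$. Hence $u\ne u^0$, and Proposition 4.3 settles case (d).

*Step 3: a lower bound off the axis.* In cases (a)–(c), let $r_0=e^{-2}$. Choose a radial, radially nondecreasing function $\zeta$ on $\mathbb R^2$ which equals $\omega(|x|)$ for $|x|\le r_0$, is smooth away from $0$, and is constant for large $|x|$. For $0<|x|\le r_0$ we have $\Delta\zeta\ge0$, because

$$\Delta|x|^\nu=\nu^2|x|^{\nu-2},\qquad\Delta\Big(|x|^s\log\frac1{|x|}\Big)=|x|^{s-2}\Big(s^2\log\frac1{|x|}-2s\Big).$$

So $\Delta\zeta$ is bounded below away from $0$. Put

$$\phi(t)=\exp\big(p\,[j(t-2\delta)+2\delta]\big),\qquad w(t,x)=\zeta(\phi(t)x).$$

Then $\phi$ is nondecreasing, $\phi\le L$, and $\phi(t)=e^{pt}$ for $t\le T+\delta$.

On $\Omega=\{t\le T+\delta,\ |x|\le r_0/L\}$, for $x\ne0$ and $z=\phi(t)x$,

$$\mathcal Dw=\zeta(z)-(p+1/q)\,z\cdot D\zeta(z).$$

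This equals $0$, $|x|^s/s$ and $(1-1/q)|x|$ in cases (a), (b) and (c), respectively. Thus $\mathcal Dw\le|x|^s\le2\vartheta$ there. Outside $\Omega$, $\vartheta$ has a positive lower bound, and $\mathcal Dw$ is bounded above for $x\ne0$.

Consequently, for small $\varepsilon>0$, the function $\underline u=v+\varepsilon w$ satisfies $\mathcal D\underline u\le\ell$ off the axis. On the axis no $C^2$ function touches $\underline u$ from above, since $\omega(r)/r^2\to\infty$ as $r\to0$. Finally,

$$\underline u(t,x)\le v_*+\varepsilon\zeta(Lx)=\mathcal M\underline u(t,x).$$

So $\underline u$ is a subsolution of (1.1), and

$$u(t,x)\ge v_*+\varepsilon\,\omega(|x|)\qquad(t\ge T,\ |x|\le r_0).\tag{4.4}$$

*Step 4: the penalty error.* Fix $t_0\ge T+1$ such that $\sigma_0=1$ on $[t_0-1,\infty)$. Put

$$h=\rho^{-1/2},\qquad B=\tfrac12\varepsilon\,\omega(h)/h^2,$$

and suppose that $e(\rho)<Bh^2$. Consider $u^\rho-B|x|^2+(t-t_0)^2$ on the cylinder $\{|t-t_0|\le1,\ |x|\le h\}$.

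By (4.3), its value at the centre is less than $v_*+Bh^2$. By (4.4) and $u^\rho\ge u$, it is at least $v_*+Bh^2$ on the boundary when $\rho$ is large. Hence it has an interior minimum. At that point (4.2) gives

$$0\le u^\rho+2(t-t_0)-\tfrac{2B}q|x|^2-2B-\ell+\rho e(\rho)<3-B.$$

This is impossible for large $\rho$, since $B\to\infty$. Therefore $e(\rho)\ge\frac12\varepsilon\,\omega(\rho^{-1/2})$, which proves cases (a)–(c). ∎

**Remark 4.3.** For $q=10$, $L=2$ and $\kappa_0=R/10$ we have $\gamma\approx0.15$. The best order valid for this class is then about $0.075$, even for smooth data. Theorem 4.4 concerns the worst case in a class; individual problems may converge faster.

## 5. Extension to uniformly elliptic HJBQVIs

The examples above have no diffusion along the cycle on which impulses are repeated. We now show that uniform ellipticity removes the dependence of the order on $\gamma$.

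**Theorem 5.1.** *Assume (A.1)–(A.4), and that $a_i^\alpha\ge a_0I$ for some $a_0>0$. Then $0\le u^\rho-u\le C/\rho$ for $\rho\ge1$, for any $\lambda_0$, $L$ and $\kappa_0$. This order is exact unless $u=u^0$.*

We use three interior estimates for operators $\mathcal G$ with bounded, uniformly elliptic coefficients, on balls of radius $r\le1$.

- **(E1)** Weak Harnack inequality [14]. If $w\ge0$ is continuous and $\mathcal Gw\le C_1$ in $B_{4r}$ in the viscosity sense, then $\big(|B_{2r}|^{-1}\int_{B_{2r}}w^{p}\big)^{1/p}\le C(\inf_{B_{2r}}w+C_1r^2)$ for some $p>0$.
- **(E2)** Harnack inequality [8, Chapter 9]. If $0\le w\in C^2(B_r)$ and $|\mathcal Gw|\le C_1$, with measurable coefficients, then $\sup_{B_{r/2}}w\le C(\inf_{B_{r/2}}w+C_1r^2)$.
- **(E3)** Evans–Krylov–Safonov estimate [19]. Let $v$ solve $\sup_\alpha\{-\mathcal G^\alpha v-f^\alpha\}=0$ in $B_1$, with $\sigma^\alpha,b^\alpha$ uniformly Lipschitz and $f^\alpha$ uniformly bounded in a Hölder norm. Then $v\in C^2(B_1)$ and $\|v\|_{C^2(B_{1/2})}\le C(1+\sup_{B_1}|v|)$.

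The local argument below is the standard one for $C^{1,1}$ regularity in obstacle problems [4]; see [12] for impulse control. We combine it with an induction on the values of $u$, which accommodates expanding impulses.

*Proof.* By Theorem 3.5, the functions $f_i^\alpha=\ell_i^\alpha-\mathcal C_i^\alpha u$ are uniformly bounded in a Hölder norm. Thus (E3) applies to $u_i$ away from its contact set.

Call $(i,y)$ *$\Lambda$-regular* if there is an affine function $l$ with $l(y)=u_i(y)$ and

$$u_i\le l+\Lambda|\cdot-y|^2\quad\text{on }\mathbb R^d.$$

Necessarily $|Dl|\le R+\Lambda$. We show that, for every level $m$, all $(i,y)$ with $u_i(y)<m$ are regular with a common constant. This is vacuous for $m=0$. Assume it for $m$, with constant $\Lambda$. We prove it for $m+\kappa_0/2$, with constants $C$ that may depend on $\Lambda$.

First let $y_0$ be a contact point with $u_i(y_0)<m+\kappa_0$. An optimal impulse leads to a point $y'$ with $u_i(y')<m$. Hence $g=\mathcal S_\Lambda u_i$ satisfies $g(y')=u_i(y')$, and $\mathcal M_ig$ touches $u_i$ from above at $y_0$. By Lemma 2.2 and (A.4), $(i,y_0)$ is $C$-regular.

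Now let $y$ be a non-contact point with $u_i(y)<m+\kappa_0/2$. Fix $r_0\le1$ such that the components of $u$ vary by at most $\kappa_0/2$ over distances at most $r_0$. Let $r$ be the distance from $y$ to the contact set of $u_i$. If $r\ge r_0$, then (E3) and the boundedness of $u$ show that $(i,y)$ is $C$-regular.

If $r<r_0$, take a nearest contact point $y_0$. Then $u_i(y_0)<m+\kappa_0$, so there is an affine $l$ with

$$w=l+C|\cdot-y_0|^2-u_i\ge0,\qquad w(y_0)=0,\qquad|Dl|\le C.$$

For any fixed $\alpha$, the subsolution property gives $\mathcal G_i^\alpha w\le C$ in $B_{4r}(y_0)$. Since $B_{r/2}(y)\subset B_{2r}(y_0)$, (E1) gives $\inf_{B_{r/2}(y)}w\le Cr^2$.

In $B_r(y)$ the function $u_i$ is a classical solution. Choosing a maximizing control measurably, we can apply (E2) to $w$, and obtain $|u_i-l|\le Cr^2$ in $B_{r/2}(y)$. Applying (E3) to $(r/2)^{-2}(u_i-l)(y+\frac r2\,\cdot)$ yields

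$$|D^2u_i|\le C\ \text{ in }B_{r/4}(y),\qquad|Du_i(y)-Dl|\le Cr.$$

It follows that

$$u_i(x)\le u_i(y)+Du_i(y)\cdot(x-y)+C|x-y|^2.$$

For $|x-y|<r/4$ this is Taylor's formula, and for $|x-y|\ge r/4$ it follows from $w\ge0$. This completes the induction.

After finitely many steps $m>R$, so $u$ is semiconcave, and therefore also Lipschitz. By (A.3) and (A.4), Lemma 4.1 applies with $\psi_i=\mathcal M_iu_i$ and $\eta=C/\rho$. The last assertion follows from Proposition 4.3. ∎

## 6. Conclusions

Under (A.1)–(A.3), the worst-case order of the penalty scheme is $\min(\gamma,1)/2$. Under (A.1)–(A.5) it is $\min(\gamma,2)/2$. A logarithmic factor occurs exactly when $L=1$ and $q$ equals $1$ or $2$, respectively. Uniform ellipticity together with (A.4) restores first order. The switching problems with signed costs studied in [18, Section 5] are not covered here.

## Appendix A. Proofs of Lemmas 2.2, 3.1 and 3.3

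*Proof of Lemma 2.2.* The bounds $v\le g\le R$ are immediate. The function $g-\Lambda|\cdot|^2$ is the concave envelope of $v-\Lambda|\cdot|^2$, so $[g]_{2,+}\le2\Lambda$. At a point of differentiability, a step of length $t$ in the direction $-Dg$ gives

$$t|Dg(x)|\le\sup_{|x'-x|=t}|g(x')-g(x)|+\Lambda t^2.$$

Taking $t=1$ gives $[g]_1\le R+\Lambda$. The operator $\mathcal S_\Lambda$ is monotone and commutes with translations and with the addition of constants. Hence $g$ inherits the Hölder constant of $v$, and $t=1/(1+\Lambda)$ gives the last bound. ∎

*Proof of Lemma 3.1.* We first show that, for small $\tau\in(0,\kappa_0/3)$,

$$u_i(y)\ge R-3\tau\quad\Longrightarrow\quad\ell_i^\alpha(y)\ge\lambda_0R/2\quad\text{for all }\alpha.\tag{A1}$$

Indeed, $u_i-\sqrt\tau\,|\cdot-y|^2$ attains its maximum at a point $x$ with $u_i(x)\ge R-3\tau$ and $|x-y|^2\le3\sqrt\tau$. The subsolution inequality and $u_j\le R$ give $\ell_i^\alpha(x)\ge\lambda_0R-C\sqrt\tau$. Since $\ell$ is Lipschitz, (A1) follows.

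Fix such a $\tau$. By uniform continuity, the sets $\{u_i\ge R-\tau\}$ and $\{u_i\le R-2\tau\}$ are a positive distance apart. Choose smooth $\chi_i:\mathbb R^d\to[0,1]$, with bounded derivatives, equal to $1$ on the first set and to $0$ on the second. Put $h_i=\delta+\varepsilon\chi_i$, where $\varepsilon\le\min(\tau/2,\varsigma\tau^2,1/2)$ and $\delta\le1/2$.

For (3.1), it suffices to show that

$$\ell+\varepsilon(\mathcal C\chi-\mathcal G\chi_i)+\varsigma\sum_{j\ne i}d_{ij}\big((U_j-U_i)^+\big)^2\ge0.$$

Where $u_i\ge R-3\tau$, this follows from (A1) once $\varepsilon$ is small. At any other point, $\chi_i$ vanishes in a neighbourhood, and $\chi_j>0$ implies $U_j-U_i\ge\tau$. The inequality then follows from $\varepsilon\le\varsigma\tau^2$.

Finally, let $u_i(y')\le u_i(y)-\kappa_0$. Then $\chi_i(y')=0$, so $U_i(y)-U_i(y')\ge\kappa_0+\varepsilon\chi_i(y)$. According as $u_i(y)\ge R-\tau$ or not, we obtain

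$$1-\frac{U_i(y')}{U_i(y)}\ge\min\Big\{\frac{\kappa_0+\varepsilon}{R+\varepsilon+\delta},\ \frac{\kappa_0}{R-\tau/2+\delta}\Big\}.$$

Since $\kappa_0<R$, the right-hand side exceeds $\kappa_0/R$ for small $\delta$. ∎

*Proof of Lemma 3.3.* Put $z_m=x_m-y$, $b_m=b(x_m)-b(y)$ and $\sigma_m=\sigma(x_m)-\sigma(y)$. The chain rule and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathbf Gr^q&=\frac q2r^{q-2}\Big[\sum_m\pi_m\big(2z_m\cdot b_m+|\sigma_m|^2\big)+\frac{q-2}{r^2}\Big|\sum_m\pi_m\sigma_m^Tz_m\Big|^2\Big]\\&\le\frac q2r^{q-2}\sum_m\pi_m\big(2z_m\cdot b_m+\max(1,q-1)|\sigma_m|^2\big).\end{aligned}$$

By (2.1), this is at most $\lambda_0r^q$. The same computation with exponent $4$ gives $\mathbf Gr^4\le Cr^4$.

Under (A.5), $\Delta_\pi b=b(y+Q)-b(y)+O(r^2)$, and likewise for $\sigma$. Hence, by (2.1),

$$\mathbf G|Q|^2=2Q\cdot\Delta_\pi b+|\Delta_\pi\sigma|^2\le\frac{2\lambda_0}q|Q|^2+Cr^2(|Q|+r^2).$$

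So $F=r^4+|Q|^2$ satisfies $\mathbf GF\le\frac{2\lambda_0}qF+Cr^2F^{1/2}$. Since $J=F^{\beta/2}$ is a concave function of $F$, and $F\ge r^4$,

$$\mathbf GJ\le\tfrac\beta2F^{\beta/2-1}\mathbf GF\le\tfrac\beta q\lambda_0J+Cr^2F^{(\beta-1)/2}\le\tfrac\beta q\lambda_0J+Cr^{2\beta}.\qquad∎$$
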